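# A sharp order barrier for spectral Onsager closures of particle chains

Claude

*Autonomous unpublished manuscript*

## Abstract

When an evolution equation is learned within a fixed hypothesis class, the class limits the accuracy that training can reach. We determine this limit for the spectral Onsager class of Li, Zhu and Li, applied to the strain field of a periodic nonlinear chain in the long-wave regime and on the KdV time scale. Suppose that the force is $F(r)=r+\gamma r^d+\cdots$ with $\gamma\ne0$, and that $(\log F')''$ vanishes to finite order $\nu$ at the origin. Then the best worst-case error in the vector field has exact order $\varepsilon^p$, where $\varepsilon$ is the lattice spacing and $p=2(\nu+2)/(d-1)$. The lower bound holds in every neighborhood of every smooth mean-zero profile. It allows arbitrary free energies and state-dependent multipliers, and its constant does not depend on the model. For families of models with uniformly smooth solutions, $p$ is also the highest order of trajectory accuracy. An explicit conservative model attains this order when the initial velocities are suitably prepared. The exponent is $4$ for the FPUT chain with quadratic force and $2$ for the FENE chain. The Toda force is the only nonlinear analytic force with no barrier.

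## 1 Introduction

Coarse-graining replaces a large particle system by an evolution equation for a few fields. If this equation is learned from data, two errors arise. One is the error of training. The other is the distance from the true effective dynamics to the class of equations being searched. More data and larger networks can only reduce the first.

Li, Zhu and Li [1] proposed to search among the equations

$$\partial_\tau u=-[\mathcal M(u)+\mathcal W(u)]\frac{\delta V}{\delta u},\tag{1.1}$$

where $\mathcal M(u)$ is a nonnegative Fourier multiplier and $\mathcal W(u)$ is a skew-symmetric one. Their multiscale application is to the Fermi–Pasta–Ulam–Tsingou (FPUT) and finitely extensible nonlinear elastic (FENE) chains, with $u$ the rescaled strain in the frame moving at the speed of sound. They report small prediction errors but do not estimate the distance from these chains to the class. Since $V$ and all the multipliers are arbitrary functions of the state, one might expect this distance to be negligible.

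In this paper, we find its exact order for the same variable and frame. For a smooth force $F$, define

$$F(r)=r+\gamma r^d+\cdots,\qquad(\log F')''(r)=\sigma r^\nu+\cdots,\qquad p=\frac{2(\nu+2)}{d-1},\tag{1.2}$$

where $\gamma,\sigma\ne0$. We consider smooth mean-zero profiles of amplitude $\varepsilon^{2/(d-1)}$ over microscopic times $T\varepsilon^{-3}$, and prove three statements.

1. The strain obeys a closed, memoryless effective law to every order in $\varepsilon$, for suitably prepared initial velocities (Theorem 4.4).
2. An explicit member of (1.1), with $\mathcal M=0$ and constant $\mathcal W$, matches this law and prepared trajectories up to $O(\varepsilon^p)$ (Theorem 4.3 and (4.4)).
3. Every member of (1.1) misses the law by at least $c\varepsilon^p$ somewhere in any given open set of profiles (Theorem 4.5). Consequently, no family of members with uniformly smooth solutions has trajectory error $O(\varepsilon^s)$ with $s>p$ on the corresponding test profiles, whatever initial velocities the chain is given (Theorem 4.7).

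The barrier therefore comes from the hypothesis class, and neither state dependence nor dissipation raises the attainable order. The reason is that (1.1) makes $V$ nonincreasing along the motion of each Fourier mode separately. The effective law contains a term $\varepsilon^pu^\nu u_x^3$ that is incompatible with this property for every $V$.

Section 2 reviews earlier work. Section 3 defines the notion of accuracy, the class and the explicit closure. Section 4 gives the upper and lower bounds, Section 5 specializes them to the chains of [1], and Section 6 concludes. The longer proofs are given in full in Appendix A.

## 2 Related works

Onsager-type structures with general state-dependent operators are known to be flexible. A system with a strict Lyapunov function is a gradient system away from its equilibria [2], and the conditions needed at equilibria are identified in [3]. Universal approximation within nondegenerate metriplectic systems is proved in [4]. Fourier multipliers make such structures affordable for fields. They are used directly in [1], and between rank-one projections in [5], whose architecture is not covered by our theorem. We know of no earlier approximation lower bound for the class (1.1).

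The KdV limit of FPUT chains was justified by Schneider and Wayne [6] and, for periodic chains, by Bambusi and Ponno [7]. Recent results treat low regularity [8] and the modified KdV scaling [9]. The closest work to ours is by Gallone, Ponno and Rink [10]. They expand a formal invariant manifold of nearly unidirectional waves and study when a change of variables brings its dynamics into the KdV hierarchy. Our effective law is the same kind of object, written for the strain. The question here is its distance to (1.1), and the resulting condition on $F$ differs from their integrability condition.

Several tools are borrowed. The explicit closure extends the classical map from the Volterra lattice to the Toda lattice [11, 12]. The passage from residuals to errors follows the energy method of [6], and the selection of slow solutions by their smoothness follows Kreiss [13]. The lower bound is analogous to the fact that improvement cycles rule out an ordinal potential in a game [14]. Its proof also uses controllability on compact groups [15] and a trace limit for Toeplitz matrices [16].

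## 3 Onsager closures of particle chains

### 3.1 From particles to fields

The strains of a periodic chain of $N$ particles satisfy

$$\ddot r_n=F(r_{n+1})-2F(r_n)+F(r_{n-1}),\qquad n\in\mathbb Z/N\mathbb Z,\qquad\sum_nr_n=0.\tag{3.1}$$

The following hypothesis is in force throughout.

**Hypothesis 3.1 (Force law).** The force $F$ is smooth near $0$, and $F(r)=r+\gamma r^d+O(r^{d+1})$ for some $\gamma\neq0$ and some integer $d\ge2$.

Only small strains occur, so we extend $F$ smoothly to $\mathbb R$ from a neighborhood of $0$. Define $\sigma,\nu,p$ by (1.2), with $\nu=p=\infty$ if $(\log F')''$ vanishes to infinite order. If $d=2$, then $p=2\nu+4$. If $d\ge3$, then $\nu=d-3$ and $p=2$.

Nonlinearity and dispersion balance under the scaling

$$r_n(t)=a\,u(\tau,x),\quad\tau=\varepsilon^3t,\quad x=\varepsilon(n-t),\quad\varepsilon=\frac{2\pi}N,\quad a=\varepsilon^{2/(d-1)}.\tag{3.2}$$

Here $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\langle w\rangle$ for the mean over $\mathbb T$, use it to normalize the $L^2$ pairing, and set $\hat w_k=\langle we^{-ikx}\rangle$. Let $\mathcal S$ be the space of real mean-zero functions in $C^\infty(\mathbb T)$. A subset of $\mathcal S$ is bounded if it is bounded in every $C^l$.

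For functions of $x$ or of $(\tau,x)$, the notation $w=O(\varepsilon^s)$ means that $w$ and **each of its derivatives** are bounded by constants times $\varepsilon^s$ as $\varepsilon\to0$. For maps on $\mathcal S$, we require this of the map and of each of its Gateaux derivatives, uniformly for arguments in bounded sets. Such estimates can be differentiated and composed by the chain rule. We write $O(\varepsilon^{s-})$ if the estimate holds for every exponent below $s$, and $O(\varepsilon^\infty)$ if it holds for every exponent.

Let

$$Dw(x)=\frac{w(x+\varepsilon/2)-w(x-\varepsilon/2)}\varepsilon .$$

Its symbol is $i\omega_k$, where $\omega_k=2\varepsilon^{-1}\sin(\varepsilon k/2)$. Inserting (3.2) into (3.1) leaves the remainder $a\varepsilon^4\operatorname{Res}(u)$, where

$$\operatorname{Res}(u)=\varepsilon^2u_{\tau\tau}-2u_{x\tau}-Q(u),\qquad Q(u)=\varepsilon^{-2}(D^2-\partial_x^2)u+D^2F_\varepsilon(u),\tag{3.3}$$

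and $F_\varepsilon(y)=a^{-d}(F(ay)-ay)$. The last function is smooth in $(a,y)$ and equals $\gamma y^d$ at $a=0$. Hence $Q=O(1)$, and the limiting equation is

$$u_\tau=\partial_x\mu_{\lim}(u),\qquad\mu_{\lim}(u)=-\tfrac1{24}u_{xx}-\tfrac\gamma2u^d.\tag{3.4}$$

**Definition 3.2 (Order of accuracy).** Let $\mathcal B\subset\mathcal S$ be bounded. Consider functions $u$ on $[0,T]\times\mathbb T$, indexed by small $\varepsilon$ and by $u(0)=u_{\rm init}\in\mathcal B$. They form a *description of order $s$* if $u=O(1)$ and each of them admits a solution of (3.1) with

$$\max_{0\le t\le T\varepsilon^{-3}}\Big(\frac1N\sum_n\big|a^{-1}r_n(t)-u(\varepsilon^3t,\varepsilon(n-t))\big|^2\Big)^{1/2}\le C\varepsilon^s.$$

All constants are uniform over $\mathcal B$. A family of vector fields $\mathcal G_\varepsilon$ *has order $s$ on $\mathcal B$* if the solutions of $u_\tau=\mathcal G_\varepsilon(u)$ form such a description for some $T>0$.

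The definition requires uniform smoothness of $u$. It leaves the initial velocities of the chain free, so they may be chosen to suit the model.

**Lemma 3.3 (Residual criterion).** Let $s\ge2$, and let $u=O(1)$ be a family as above.

1. If $u$ takes values in $\mathcal S$ and $\operatorname{Res}(u)=O(\varepsilon^s)$, then $u$ is a description of order $s$.
2. If $u$ is a description of order $s$, then $\langle u\rangle=O(\varepsilon^{s-})$ and $\operatorname{Res}(u)=O(\varepsilon^{s-})$.

The proof is in Appendix A.1.

### 3.2 Structural hypotheses

The lower bound needs only part of the structure assumed in [1].

**Definition 3.4 (Spectral Onsager field).** A map $\mathcal G$ from a space containing $C^\infty(\mathbb T)$ into $L^2(\mathbb T)$ is a *spectral Onsager field* if there are a real functional $V$ and complex numbers $\ell_k(u)$ such that

$$\widehat{\mathcal G(u)}_k=-\ell_k(u)\,\hat\mu_k(u),\qquad\operatorname{Re}\ell_k(u)\ge0,\qquad\mu=\frac{\delta V}{\delta u}.\tag{3.5}$$

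We require that $\mathcal G$ be continuous and $V$ be differentiable on each finite-dimensional space of trigonometric polynomials.

The models of [1] have this form, with $\operatorname{Re}\ell_k$ the symbol of $\mathcal M$ and $i\operatorname{Im}\ell_k$ the symbol of $\mathcal W$ [1, Theorem 3.6]. We impose no coercivity, no Lipschitz bounds and no regularity on $\ell_k$.

### 3.3 An explicit closure

Let $P$ be the projection onto the modes $0<|k|<N/2$, and let

$$Aw(x)=\tfrac12[w(x+\varepsilon/4)+w(x-\varepsilon/4)].$$

On the range of $P$, the symbol $\cos(\varepsilon k/4)$ of $A$ is at least $2^{-1/2}$. On the same range, let $\Lambda$ be the multiplier with positive symbol $\varepsilon^{-2}(k/\omega_k-1)$.

Set $\phi(r)=\int_0^r\sqrt{F'}$ near $0$. Extend $\phi$ so that $\int_0^r\phi-r^2/2$ is smooth and compactly supported, and put

$$\phi_\varepsilon(y)=a^{-d}(\phi(ay)-ay),\qquad\Phi_\varepsilon(y)=\int_0^y\phi_\varepsilon .$$

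With $q=A^{-1}Pu$, we choose

$$V_\varepsilon(u)=\tfrac12\langle q\Lambda q\rangle-\langle\Phi_\varepsilon(q)\rangle+\tfrac12\|(1-P)u\|_{H^1}^2,\qquad\mathcal M=0,\qquad\mathcal W=-DA^2P.$$

The resulting vector field is

$$\mathcal G^0_\varepsilon(u)=DAP\,[\Lambda q-\phi_\varepsilon(q)].\tag{3.6}$$

**Proposition 3.5.** For each $\varepsilon$, this model satisfies all the structural hypotheses of [1, Section 3.2] on $H^1(\mathbb T)$.

*Proof.* The operator $\mathcal W$ is constant and skew-symmetric, and its convolution kernel is a trigonometric polynomial. The quadratic part of $V_\varepsilon$ is equivalent to $\|u\|_{H^1}^2$. The function $\Phi_\varepsilon$ is smooth and compactly supported, and $P$ has finite rank. Thus $V_\varepsilon$ is coercive with Lipschitz derivative, and $\mathcal G^0_\varepsilon$ is Lipschitz in $L^2$. ∎

On $\mathcal S$ we have $1-P=O(\varepsilon^\infty)$, while $D-\partial_x$, $A-1$, $A^{-1}P-1$ and $\Lambda P+\partial_x^2/24$ are $O(\varepsilon^2)$. Also $\phi_\varepsilon(u)=\frac\gamma2u^d+O(a)$. Hence $\mathcal G_\varepsilon^0=O(1)$, and (3.6) converges to the right side of (3.4).

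## 4 Theoretical analysis

We first estimate the error of (3.6) and correct it to obtain the effective law. We then show that no spectral Onsager field reproduces the first correction.

### 4.1 Attainable accuracy

For a smooth map $\mathcal G:\mathcal S\to\mathcal S$, define the *defect*

$$\mathcal R[\mathcal G](u)=\varepsilon^2\mathcal G'(u)\mathcal G(u)-2\partial_x\mathcal G(u)-Q(u)\in\mathcal S.$$

For a smooth curve $u$ in $\mathcal S$ and $w=u_\tau-\mathcal G(u)$, the chain rule gives

$$\operatorname{Res}(u)=\mathcal R[\mathcal G](u)+\varepsilon^2\big(w_\tau+\mathcal G'(u)w\big)-2w_x.\tag{4.1}$$

**Proposition 4.1 (Defect of the closure).** If $p<\infty$, then

$$\mathcal R[\mathcal G^0_\varepsilon](u)=\frac\sigma{96}\,\varepsilon^p\,\partial_x(u^\nu u_x^3)+O\big(\varepsilon^p(a+\varepsilon)\big).\tag{4.2}$$

If $p=\infty$, the defect is $O(\varepsilon^\infty)$.

**Lemma 4.2 (Uniform estimates).** For each bounded $\mathcal B\subset\mathcal S$ there is $T>0$ with the following property. If $\xi=O(\varepsilon)$ on $[0,T]\times\mathbb T$, then the solution of

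$$u_\tau=\mathcal G^0_\varepsilon(u)+P\xi,\qquad u(0)\in\mathcal B,$$

is $O(1)$. If two such forcings differ by $O(\varepsilon^s)$, so do the solutions with the same initial value.

These statements are proved in Appendices A.2 and A.3.

**Theorem 4.3 (Upper bound).** The family $\mathcal G^0_\varepsilon$ has order $p$ on every bounded subset of $\mathcal S$. If $p=\infty$, it has every order.

*Proof.* Its solutions stay in $\mathcal S$ and are $O(1)$ by Lemma 4.2. Their residual is $O(\varepsilon^p)$ by (4.1) and Proposition 4.1. Apply Lemma 3.3. ∎

### 4.2 The effective law

With $\partial_x^{-1}$ the mean-zero primitive, define

$$\mathcal G_\varepsilon^{j+1}=\mathcal G_\varepsilon^j+\tfrac12\partial_x^{-1}\mathcal R[\mathcal G^j_\varepsilon].$$

Then

$$\mathcal R[\mathcal G_\varepsilon^{j+1}]=\varepsilon^2\big[(\mathcal G_\varepsilon^{j+1})'\mathcal G_\varepsilon^{j+1}-(\mathcal G_\varepsilon^j)'\mathcal G_\varepsilon^j\big],$$

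so induction gives

$$\mathcal R[\mathcal G_\varepsilon^j]=O(\varepsilon^{p+2j}),\qquad\mathcal G_\varepsilon^{j+1}-\mathcal G_\varepsilon^j=O(\varepsilon^{p+2j}).\tag{4.3}$$

For $p<\infty$, the first correction is

$$\mathcal G^1_\varepsilon(u)=\mathcal G^0_\varepsilon(u)+\frac\sigma{192}\,\varepsilon^p\big(u^\nu u_x^3-\langle u^\nu u_x^3\rangle\big)+O\big(\varepsilon^p(a+\varepsilon)\big).\tag{4.4}$$

The next theorem shows that these fields are determined by the chain, up to the stated errors.

**Theorem 4.4 (Closure to all orders).** For each bounded $\mathcal B\subset\mathcal S$ there is $T>0$ such that descriptions of every order exist on $[0,T]$. Moreover, every description of order $s\ge2$, on any time interval, satisfies

$$u_\tau=\mathcal G^j_\varepsilon(u-\langle u\rangle)+O(\varepsilon^{s-})+O(\varepsilon^{p+2j})\qquad\text{for each }j\ge0.\tag{4.5}$$

*Proof.* Fix $j\ge1$ and put $\mathcal K=\mathcal G^j_\varepsilon-\mathcal G_\varepsilon^0=O(\varepsilon^2)$. In Lemma 4.2, let $u^0$ be the solution with $\xi=0$, and let $u^{i+1}$ be the solution with $\xi=\mathcal K(u^i)$. By induction, $u^{i+1}-u^i=O(\varepsilon^{2i+2})$. Hence $u^j_\tau=\mathcal G^j_\varepsilon(u^j)+O(\varepsilon^{2j+2})$. By (4.1), (4.3) and Lemma 3.3, $u^j$ is a description of order $2j+2$.

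Now let $u$ be any description of order $s$. By Lemma 3.3, we may subtract its mean at a cost of $O(\varepsilon^{s-})$, and its residual is then $O(\varepsilon^{s-})$. For $w=u_\tau-\mathcal G_\varepsilon^j(u)$, identity (4.1) becomes

$$w=\tfrac12\varepsilon^2\partial_x^{-1}\big(w_\tau+(\mathcal G^j_\varepsilon)'(u)w\big)+O(\varepsilon^{s-})+O(\varepsilon^{p+2j}).$$

We know that $w=O(1)$. Each substitution into the right side gains a factor $\varepsilon^2$ in the first term, so finitely many substitutions give (4.5). ∎

### 4.3 Distance to the hypothesis class

**Theorem 4.5 (Lower bound).** Suppose that $p<\infty$, and let $\mathcal N\subset\mathcal S$ be open and nonempty. There are a compact set $\mathcal B\subset\mathcal N$ of trigonometric polynomials of bounded degree and constants $c,\varepsilon_0>0$ such that

$$\max_{u\in\mathcal B}\|\mathcal G(u)-\mathcal G^1_\varepsilon(u)\|_{L^2}\ge c\,\varepsilon^p\tag{4.6}$$

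for every $\varepsilon\le\varepsilon_0$ and every spectral Onsager field $\mathcal G$.

The set and the constants depend only on $F$ and $\mathcal N$. The model may depend on $\varepsilon$ in any way. By (4.4), the field $\mathcal G_\varepsilon^0$ attains (4.6) up to a constant factor.

The proof rests on a finite-dimensional obstruction that survives perturbations small only in the uniform norm. Let $J$ be a positive diagonal $m\times m$ matrix. Let $H$ be Hermitian and positive definite, with $H_{k,k+1}\ne0$ for $1\le k<m$. Set

$$L=iJH,\qquad h(z)=z^*Hz,\qquad\mathcal D=\{z\in\mathbb C^m:h(z)\le4\}.$$

We call a nonnegative diagonal matrix a *selector*. Differentials on $\mathbb C^m$ are real-linear.

**Lemma 4.6 (Modewise obstruction).** Let $K$ be a complex $m\times m$ matrix. Suppose that there are selectors $S_\pm$ and vectors $v_\pm$ with

$$S_\pm Lv_\pm=iv_\pm,\qquad\pm\operatorname{Re}(v_\pm^*HS_\pm Kv_\pm)>0.\tag{4.7}$$

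Then there is $\theta>0$ with the following property. Let $g=g^0+\eta g^1$, where $g^0,g^1:\mathcal D\to\mathbb C^m$ are continuous and $\eta\in\mathbb R\setminus\{0\}$. Let $\tilde h\in C^1(\mathcal D)$ satisfy $d\tilde h[Sg^0]=0$ for every selector $S$, and assume that

$$\|\tilde h-h\|_{C^1}\le\theta,\qquad\|g-Lz\|_\infty\le\theta,\qquad\|g^1-Kz\|_\infty\le\theta.\tag{4.8}$$

Then no differentiable function $U$ on $\mathcal D$ satisfies both

$$dU[Sg]\le0\ \text{ for every selector }S,\qquad g=0\ \text{ wherever }dU=0.\tag{4.9}$$

*Proof sketch of Lemma 4.6 and Theorem 4.5.* By moving one coordinate at a time, the fields $SLz$ connect any two points of a level set of $h$. Condition (4.7) provides one periodic orbit along which the perturbation raises $\tilde h$, and another along which it lowers $\tilde h$. A function $U$ satisfying (4.9) does not increase along any of these motions. Its minimum over the shell $1\le\tilde h\le2$ is therefore attained in the interior. There $g$ must vanish, contradicting (4.8).

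For the theorem, we perturb a generic profile in $\mathcal N$ in $m$ consecutive high modes. The matrices $L$ and $K$ are the linearizations of (3.4) and of $u^\nu u_x^3$. A trace computation gives both signs in (4.7). Complete proofs are in Appendices A.4 and A.5.

### 4.4 The order barrier

**Theorem 4.7 (Optimal order).** Suppose that $p<\infty$, and let $\mathcal B$ be as in Theorem 4.5. In the sense of Definition 3.2, the highest order on $\mathcal B$ of a family of spectral Onsager fields is exactly $p$.

*Proof.* Order $p$ is attained by Theorem 4.3. If $\mathcal G_\varepsilon$ had order $s>p$, then (4.5) at $\tau=0$ with $j=1$ would give $\max_{\mathcal B}\|\mathcal G_\varepsilon-\mathcal G_\varepsilon^1\|_{L^2}=o(\varepsilon^p)$. This contradicts (4.6). ∎

**Corollary 4.8 (Toda dichotomy).** Let $F$ be analytic near $0$. Spectral Onsager fields attain every order on every bounded subset of $\mathcal S$ if and only if $F(r)=(e^{2\gamma r}-1)/(2\gamma)$ near $0$.

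*Proof.* For analytic $F$, we have $p=\infty$ exactly when $\log F'$ is linear. Apply Theorems 4.3 and 4.7. ∎

With finite regularity, we obtain a weaker trajectory bound for an individual model.

**Proposition 4.9.** Let $p<\infty$ and $\mathcal B$ be as above. Fix a description $\bar u$ of order greater than $p$ on $[0,T]$ and an integer $j\ge1$. There is $c_j>0$ such that the following holds for all small $\varepsilon$. If the solutions $u$ of a spectral Onsager field starting in $\mathcal B$ satisfy $\|\partial_\tau^{j+1}u\|_{L^\infty(0,T;L^2)}\le\Theta$ with $\Theta\ge1$, then

$$\delta:=\sup_{\mathcal B}\,\max_{[0,T]}\|u-\bar u\|_{L^2}\ge c_j\,\Theta^{-1/j}\varepsilon^{p(1+1/j)}.$$

*Proof.* We use the Landau–Kolmogorov inequality on $[0,T]$,

$$\|w^{(i)}\|_\infty\le C\big(\|w\|_\infty+\|w\|_\infty^{1-i/l}\|w^{(l)}\|_\infty^{i/l}\big),\qquad0<i<l.\tag{4.10}$$

By (4.5) and (4.6), some initial profile has $\|\partial_\tau(u-\bar u)(0)\|_{L^2}\ge c\varepsilon^p/2$. Thus $\varepsilon^p\le C(\delta+\delta^{j/(j+1)}\Theta^{1/(j+1)})$, which gives the claim. ∎

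## 5 Microscopic chain models

**FPUT chain.** For $F(r)=r+\alpha r^2+\beta r^3+\cdots$ with $\alpha\ne0$, we have $(\log F')''(0)=6\beta-4\alpha^2$. Hence $p=4$ unless $3\beta=2\alpha^2$. The chain of [1] has $\beta=0$, and the term that the class cannot represent is

$$-\frac{\alpha^2}{48}\,\varepsilon^4\big(u_x^3-\langle u_x^3\rangle\big).$$

Smooth KdV solutions leave a residual $O(\varepsilon^2)$ in (3.3). The class improves the resulting order from two to four, and no further.

**FENE chain.** For $F(r)=r/(1-r^2/R^2)$ with fixed $R$, we have $d=3$, $a=\varepsilon$, $\sigma=6/R^2$ and $p=2$. Since $F_\varepsilon(u)=R^{-2}u^3+O(\varepsilon^2)$, smooth solutions of the modified KdV equation (3.4) have residual $O(\varepsilon^2)$. By Lemma 3.3, this classical equation already attains the best order available in the class. The experiment in [1] has $r/R=u/50$ at $\varepsilon=0.03$. Thus $r/R=\frac23\varepsilon u$ there, which is the amplitude regime treated here.

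**Initial velocities.** The data in [1] are generated with the velocity of a rigidly translating wave. That choice imposes a separate barrier, which applies to descriptions of any form.

**Proposition 5.1.** Suppose that a description has order $s>2$ and that the chain solution associated with some $u_{\rm init}$ satisfies

$$r_n(0)=a\,u_{\rm init}(\varepsilon n),\qquad\dot r_n(0)=-a\varepsilon\,u_{\rm init}'(\varepsilon n).$$

Then $u_{\rm init}$ is a stationary solution of (3.4).

The proof is in Appendix A.1. To reach order four for the FPUT chain, it suffices to add $a\varepsilon^3\mathcal G^0_\varepsilon(u_{\rm init})(\varepsilon n)$ to this velocity, after replacing $u_{\rm init}$ by $Pu_{\rm init}$. These are the initial data constructed in the proof of Lemma 3.3.

## 6 Conclusion

For the strain of a periodic chain in the scaling (3.2), the best order of a spectral Onsager closure is fixed by the degree of the nonlinearity and by how closely the force agrees with a Toda force. A conservative model with a constant multiplier attains this order.

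The lower bound concerns the worst case over a set of profiles. We do not prove a bound on the mean training loss, and the sharp trajectory statement assumes uniform smoothness. The coarse variable and the frame are also fixed. Nonlinear changes of variable, additional fields and operators that couple different modes fall outside the theorem, and they are the natural places to look for higher accuracy.

## Appendix A. Detailed proofs

### A.1 Proofs of Lemma 3.3 and Proposition 5.1

**Lemma 3.3, part 1.** Replacing $u$ by $Pu$ changes $u$ and its residual by $O(\varepsilon^\infty)$. The samples $\bar r_n(t)=a\,u(\varepsilon^3t,\varepsilon(n-t))$ then sum to zero. Let $r$ solve (3.1) with the initial values and velocities of $\bar r$, and put $e=r-\bar r$.

Let $\Delta$ be the periodic second difference, and let $(\cdot,\cdot)_N$ be the inner product with weight $1/N$. On vectors of sum zero, $\|(-\Delta)^{-1/2}\|\le C/\varepsilon$. If $\mathsf R$ denotes the samples of $\operatorname{Res}(u)$, then

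$$\ddot e=\Delta[F(\bar r+e)-F(\bar r)]-a\varepsilon^4\mathsf R.$$

In particular, $\mathsf R$ has sum zero. Define

$$E=\tfrac12\|(-\Delta)^{-1/2}\dot e\|_N^2+\frac1N\sum_n\int_0^{e_n}[F(\bar r_n+y)-F(\bar r_n)]\,dy.$$

Differentiation gives

$$\dot E=-a\varepsilon^4\big((-\Delta)^{-1}\dot e,\mathsf R\big)_N+\big(\dot{\bar r},\,F(\bar r+e)-F(\bar r)-F'(\bar r)e\big)_N.$$

As long as $\max_n|e_n|\le a$, the second term of $E$ is at least $\frac14\|e\|_N^2$, and $|F''|\le Ca^{d-2}$ on the relevant interval. Also $|\dot{\bar r}_n|\le Ca\varepsilon$ and $a^{d-1}=\varepsilon^2$. Therefore

$$\dot E\le C\varepsilon^3(E+a^2\varepsilon^{2s}),\qquad E(0)=0.$$

Grönwall's inequality gives $\|e\|_N\le Ca\varepsilon^s$ for $t\le T\varepsilon^{-3}$. Then $\max_n|e_n|\le Ca\varepsilon^{s-1/2}<a$ for small $\varepsilon$, so the assumed bound persists on the whole interval. ∎

**Lemma 3.3, part 2.** For $|k|<N/2$ and $t=\tau\varepsilon^{-3}$, define

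$$y_k(\tau)=\frac1N\sum_n\frac{r_n(t)}a\,e^{-ik\varepsilon(n-t)},\qquad\varphi_k(\tau)=\frac1N\sum_nF_\varepsilon\Big(\frac{r_n(t)}a\Big)e^{-ik\varepsilon(n-t)}.$$

Equation (3.1) becomes

$$\varepsilon^2y_k''-2iky_k'=\varepsilon^{-2}(k^2-\omega_k^2)y_k-\omega_k^2\varphi_k.$$

The numbers $r_n/a$ are uniformly bounded, since the pointwise error is at most $C\varepsilon^{s-1/2}$. Sampling a uniformly smooth function changes its Fourier coefficients with $|k|<N/2$ by less than any power of $\varepsilon$. Hence $\epsilon_k:=\hat u_k-y_k$ and $\widehat{F_\varepsilon(u)}_k-\varphi_k$ are bounded in modulus by $C\varepsilon^s$. Since $0\le k^2-\omega_k^2\le\varepsilon^2k^4/12$, we obtain

$$\big|\widehat{\operatorname{Res}(u)}_k-\varepsilon^2\epsilon_k''+2ik\epsilon_k'\big|\le C(1+k^4)\varepsilon^s.\tag{A.1}$$

Thus $\widehat{\operatorname{Res}(u)}_k$ has a second primitive bounded by $C(1+k^4)\varepsilon^s$. The derivatives of order at least two of this primitive are bounded uniformly in $k$ and $\varepsilon$, because $\operatorname{Res}(u)=O(1)$. Applying (4.10) with $i=2$ and large $l$ gives

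$$|\widehat{\operatorname{Res}(u)}_k|\le C_{s'}(1+k^4)\varepsilon^{s'}\qquad\text{for every }s'<s.$$

The modes $|k|\ge N/2$ contribute $O(\varepsilon^\infty)$. The residual is therefore bounded by $C_{s'}\varepsilon^{s'}$ in $C([0,T];H^{-5})$. Interpolation with $\operatorname{Res}(u)=O(1)$, first in $x$ and then in $\tau$, gives $\operatorname{Res}(u)=O(\varepsilon^{s-})$.

Finally, $y_0=0$ gives $|\langle u\rangle|\le C\varepsilon^s$, and (4.10) bounds the derivatives of $\langle u\rangle$. ∎

**Proposition 5.1.** Fix $k$ and $s'\in(2,s)$. By part 2 and (A.1), we have $|\varepsilon^2\epsilon_k''-2ik\epsilon_k'|\le C\varepsilon^{s'}$. Integrate from $0$ to $\tau$ and then over $\tau\in[0,T]$. Since $|\epsilon_k|\le C\varepsilon^s$, this gives $T\varepsilon^2|\epsilon_k'(0)|\le C\varepsilon^{s'}$, so $\epsilon_k'(0)\to0$.

The prescribed initial data give

$$y_k'(0)=\frac{1}{\varepsilon^2N}\sum_n(iku_{\rm init}-u_{\rm init}')(\varepsilon n)\,e^{-ik\varepsilon n}\longrightarrow0,$$

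because the $k$th Fourier coefficient of the sampled function is zero. Hence $\partial_\tau\hat u_k(0)\to0$. By (4.5), the same limit is the $k$th coefficient of $\partial_x\mu_{\lim}(u_{\rm init})$. ∎

### A.2 Proof of Proposition 4.1

Put

$$\mathcal U(q)=-a^{-1}D\phi(aq),\qquad\mathcal V(q)=\varepsilon^{-2}(q_x+\mathcal U(q))=\varepsilon^{-2}(\partial_x-D)q-D\phi_\varepsilon(q).$$

Then $\mathcal V=O(1)$ and $\mathcal G^0_\varepsilon(u)=AP\mathcal V(q)$ with $q=A^{-1}Pu$. Translation invariance gives $\mathcal V'(q)q_x=\partial_x\mathcal V(q)$, so

$$\mathcal U'(q)\mathcal U(q)=\varepsilon^4\mathcal V'(q)\mathcal V(q)-2\varepsilon^2\partial_x\mathcal V(q)+q_{xx}.$$

Also $\varepsilon^2Q(u)=a^{-1}D^2F(au)-u_{xx}$. Removing $P$ and replacing $u$ by $Aq$ costs $O(\varepsilon^\infty)$. Up to this error,

$$\varepsilon^2\mathcal R[\mathcal G^0_\varepsilon](u)=A\,\mathcal U'(q)\mathcal U(q)-a^{-1}D^2F(aAq).$$

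Factor $D=AB$, where $Bw(x)=2\varepsilon^{-1}[w(x+\varepsilon/4)-w(x-\varepsilon/4)]$. With $q_\pm=q(\cdot\pm\varepsilon/2)$, we have $(Aq)(\cdot\pm\varepsilon/4)=(q+q_\pm)/2$. The right side above therefore equals

$$\frac1aDA\big[\phi'(aq)D\phi(aq)-BF(aAq)\big]=\frac1{a\varepsilon}DA\big[\Xi(aq,aq_+-aq)-\Xi(aq,aq_--aq)\big],\tag{A.2}$$

where

$$\Xi(y,s)=\phi'(y)[\phi(y+s)-\phi(y)]-2[F(y+s/2)-F(y)].$$

Let $\psi=\log F'$. For small arguments, $\phi'=e^{\psi/2}$. Thus $\Xi(y,0)=0$ and

$$\partial_s\Xi=\phi'(y)\phi'(y+s)-F'(y+s/2)=F'(y+s/2)(e^\vartheta-1),$$

where

$$\vartheta=\frac{\psi(y)+\psi(y+s)}2-\psi\Big(y+\frac s2\Big)=\frac{s^2}8\int_{-1}^1(1-|t|)\,\psi''\Big(y+\frac{1+t}2s\Big)dt.$$

The function $\psi''(y)/y^\nu$ is smooth and equals $\sigma$ at $0$. Integrating in $s$ gives

$$\Xi(ay,a\varepsilon s)=a^{\nu+3}\varepsilon^3\,\Gamma(a,\varepsilon,y,s),$$

where $\Gamma$ is smooth and $\Gamma(0,0,y,s)=\sigma y^\nu s^3/24$.

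Now $q=u+O(\varepsilon^2)$ and $(q_\pm-q)/\varepsilon=\pm u_x/2+O(\varepsilon)$. Substitute these into (A.2) and divide by $\varepsilon^2$. Since $a^{\nu+2}=\varepsilon^p$, the result is (4.2). If $\psi''$ vanishes to infinite order, the same computation applies for every finite $\nu$ with $\sigma=0$. ∎

### A.3 Proof of Lemma 4.2

The part $(1-P)u$ is constant in time, and $q=A^{-1}Pu$ solves

$$q_\tau=D\Lambda q-PD\phi_\varepsilon(q)+A^{-1}P\xi.$$

The operator $D\Lambda$ is skew-symmetric in every $H^l$. Moreover, $\|Dw\|_{L^2}\le\|w_x\|_{L^2}$. Since $D$ is skew-symmetric, its difference formula gives

$$|\langle wD(cw)\rangle|=\tfrac12|\langle w[D,c]w\rangle|\le\tfrac12\|c_x\|_\infty\|w\|_{L^2}^2\tag{A.3}$$

for every smooth real function $c$.

The functions $\phi_\varepsilon$ and each of their derivatives are bounded on compact intervals, uniformly in $\varepsilon$. The Moser composition and commutator inequalities [17, Chapter 2], with $H^2\subset W^{1,\infty}$, give

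$$\big\|\partial_x\big(\partial_x^l\phi_\varepsilon(q)-\phi_\varepsilon'(q)\partial_x^lq\big)\big\|_{L^2}\le C_l(\|q\|_{H^2})\,\|q\|_{H^l},\qquad l\ge2.$$

Since $q$ has mean zero, we may use $\|\partial_x^lq\|_{L^2}$ as its $H^l$ norm. Applying (A.3) with $c=\phi_\varepsilon'(q)$ and $w=\partial_x^lq$ yields

$$\frac d{d\tau}\|q\|_{H^l}^2\le C_l(\|q\|_{H^2})\,\|q\|_{H^l}^2+C\|\xi\|_{H^l}^2.$$

For small $\varepsilon$ we have $\|\xi\|_{H^2}\le1$. The case $l=2$ then gives a uniform bound up to a time $T$ that depends only on $\mathcal B$ and $F$. Grönwall's inequality bounds all higher norms on the same interval, and the equation bounds all time derivatives.

The difference $w=q-\tilde q$ of two solutions satisfies

$$w_\tau=D\Lambda w-PD(cw)+A^{-1}P(\xi-\tilde\xi),\qquad w(0)=0,$$

where $c=\int_0^1\phi_\varepsilon'(\tilde q+tw)\,dt=O(1)$. The Leibniz rule and (A.3) give

$$\frac d{d\tau}\|w\|_{H^l}^2\le C_l\big(\|w\|_{H^l}^2+\varepsilon^{2s}\big).$$

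This bounds the spatial derivatives of $w$ by constants times $\varepsilon^s$. The equation does the same for its time derivatives. ∎

### A.4 Proof of Lemma 4.6

**Step 1: transitivity.** For every selector $S$, the flow of $SL$ preserves $h$, because $z^*HSJHz$ is real. The selector with a single nonzero entry in position $k$ makes $SL$ a positive multiple of $i\pi_k$, where

$$\pi_k=e_ke_k^*H/H_{kk}$$

is the $h$-orthogonal projection onto the $k$th coordinate line. Each flow $e^{it\pi_k}$ is periodic, so negative times can be replaced by positive ones.

Let $\mathfrak g$ be the real Lie algebra generated by the $i\pi_k$, and let $\mathfrak g_{\mathbb C}=\mathfrak g+i\mathfrak g$. For $\pi=\pi_k$ and any matrix $X$,

$$[X,\pi]+[[X,\pi],\pi]=2X\pi-2\pi X\pi,\qquad\pi X\pi\in\mathbb C\pi.$$

Thus $X\in\mathfrak g_{\mathbb C}$ implies $X\pi_k\in\mathfrak g_{\mathbb C}$, and $\mathfrak g_{\mathbb C}$ contains all products of the $\pi_k$. Since $H_{k,k+1}\ne0$, the product over consecutive indices from $k$ to $l$ is a nonzero multiple of $e_ke_l^*H$. These products span all matrices.

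By a dimension count, $\mathfrak g$ is the Lie algebra of the unitary group of $h$. A connected Lie group is generated by any one-parameter subgroups whose generators generate its Lie algebra (see [15]). Hence finite compositions of the forward flows $e^{it\pi_k}$ act transitively on each level set of $h$.

**Step 2: controls of both signs.** A *control* is a piecewise constant selector $S(t)$ on a finite interval $[0,t_1]$. For the solution of $\dot z=S(t)Lz$ with $z(0)=z_0$, put

$$I(z_0,S)=\int_0^{t_1}dh(z)[SKz]\,dt=2\int_0^{t_1}\operatorname{Re}(z^*HSKz)\,dt.$$

Let $\frac12\le h(z_0)\le\frac52$. By Step 1, we can steer $z_0$ to a nonzero multiple of $v_\pm$ and then apply $S_\pm$. From that moment, (4.7) makes the integrand a nonzero constant of sign $\pm$. Waiting long enough gives $\pm I(z_0,S)>1$.

This inequality is open in $z_0$. By compactness, a fixed finite collection of controls provides both signs for all such $z_0$. Constants below depend only on this collection and on $H,J,K$.

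**Step 3: perturbation.** Take one of these controls and an initial value $z_0$ as in Step 2. By Peano's theorem, $\dot y=S(t)g(y)$ has a solution with $y(0)=z_0$, which continues while it remains in the interior of $\mathcal D$. By (4.8) and Grönwall's inequality, $|y(t)-z(t)|\le C\theta$. Since $h(z(t))\le\frac52$, the solution exists up to $t_1$ if $\theta$ is small.

Let $\delta h=\tilde h(y(t_1))-\tilde h(z_0)$. Conservation of $h$ along $z$ gives $|\delta h|\le C\theta$. The exact identity $d\tilde h[Sg^0]=0$ gives

$$\delta h=\eta\int_0^{t_1}d\tilde h(y)[Sg^1(y)]\,dt,\qquad\text{so}\qquad\big|\eta^{-1}\delta h-I(z_0,S)\big|\le C\theta.$$

Fix $\theta<\frac12$ so small that these arguments apply, $C\theta<\frac12$, and $|Lz|>\theta$ whenever $h(z)\ge\frac12$. This choice does not depend on $\eta$. From every $z_0$ in Step 2, we can now achieve $0<|\delta h|<\frac12$ with either sign of $\delta h$.

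**Step 4: contradiction.** Suppose that $U$ satisfies (4.9). The shell

$$\Omega=\{z\in\mathcal D:1\le\tilde h(z)\le2\}$$

is compact and nonempty, and it lies in $\{\frac12\le h\le\frac52\}$. Let $z_0$ minimize $U$ on $\Omega$. Choose a control with $\delta h>0$ if $\tilde h(z_0)\le\frac32$, and with $\delta h<0$ otherwise. Then $y(t_1)$ lies in the interior of $\Omega$.

By (4.9), $U$ does not increase along $y$, so $y(t_1)$ also minimizes $U$ on $\Omega$. Hence $dU=0$ there, and (4.9) gives $g(y(t_1))=0$. But $|g(z)|\ge|Lz|-\theta>0$ on $\Omega$. ∎

### A.5 Proof of Theorem 4.5

**Step 1: a generic profile.** We claim that $\mathcal N$ contains a trigonometric polynomial $b$ with

$$\langle b^{d-1}e^{-ix}\rangle\ne0,\qquad\langle b^{d+\nu-2}b_x^3\rangle\ne0.\tag{A.4}$$

Both expressions are continuous polynomial functionals on $\mathcal S$. If neither vanishes identically, then (A.4) defines an open dense set. The claim then follows from the density of trigonometric polynomials.

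For the first functional, take $b=\cos x$ if $d$ is even. If $d$ is odd, take any nonzero $b\in\mathcal S$ supported in $(-\pi/2,\pi/2)$.

For the second, take a smooth bump that rises monotonically from $0$ to a plateau and descends along the mirrored profile at half the speed. The descent contributes $-\frac14$ times the positive contribution of the ascent. Add a symmetric negative bump with disjoint support to make the mean zero. By symmetry, it contributes nothing.

**Step 2: eigenvectors of both signs.** Define

$$f=\tfrac{\gamma d}2b^{d-1},\qquad\kappa=3b^\nu b_x^2,\qquad\zeta=\kappa_x-\nu b^{\nu-1}b_x^3=2\nu b^{\nu-1}b_x^3+6b^\nu b_xb_{xx}.$$

Terms with the factor $\nu$ are omitted when $\nu=0$. With $Y(u)=u^\nu u_x^3$, we have

$$\mu_{\lim}'(b)w=-\tfrac1{24}w_{xx}-fw,\qquad Y'(b)w=(\kappa w)_x-\zeta w.\tag{A.5}$$

For a real trigonometric polynomial $w$, let $\mathsf T_w=(\hat w_{k-l})_{k,l=1}^m$. We claim that, for large $m$, the Hermitian matrix $\mathsf T_f$ has eigenvectors $v_\pm$ with

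$$\pm v_\pm^*\mathsf T_\zeta v_\pm<0.\tag{A.6}$$

Let $\mathfrak m$ be the signed measure on the interval $f(\mathbb T)$ given by $\int\chi\,d\mathfrak m=\langle\chi(f)\zeta\rangle$. It is nonzero, since integration by parts and (A.4) give

$$\langle b^{d-1}\zeta\rangle=-(3d-3+\nu)\langle b^{d+\nu-2}b_x^3\rangle\ne0.$$

On the other hand,

$$\langle|b|^{-\nu/3}\zeta\rangle=0.\tag{A.7}$$

For $\nu=0$, this holds because $\zeta=\kappa_x$. For $\nu\ge1$, note that $b$ has a finite, nonempty set of zeros. Between consecutive zeros,

$$|b|^{-\nu/3}\zeta=\pm3\big(|b|^{2\nu/3}b_x^2\big)_x$$

with a fixed sign. This expression is integrable, being bounded by $C|x-x_0|^{-1/3}$ near a zero $x_0$. Its integral over each such interval vanishes, which proves (A.7).

The weight $|b|^{-\nu/3}$ is a positive function of $f$. Hence $\mathfrak m$ is neither a nonnegative nor a nonpositive measure. By the Weierstrass theorem, there are polynomials $\chi_\pm\ge0$ on $f(\mathbb T)$ with $\pm\langle\chi_\pm(f)\zeta\rangle<0$.

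The matrices $\mathsf T_f$ and $\mathsf T_\zeta$ have bandwidths and norms bounded independently of $m$. Every diagonal entry of $\chi_\pm(\mathsf T_f)\mathsf T_\zeta$ therefore equals $\langle\chi_\pm(f)\zeta\rangle$, apart from a bounded number of bounded entries at the two ends. Let $v_i$ be an orthonormal eigenbasis of $\mathsf T_f$. Its eigenvalues $\lambda_i$ lie in $f(\mathbb T)$, and

$$\frac1m\sum_i\chi_\pm(\lambda_i)\,v_i^*\mathsf T_\zeta v_i=\frac1m\operatorname{tr}\big(\chi_\pm(\mathsf T_f)\mathsf T_\zeta\big)\longrightarrow\langle\chi_\pm(f)\zeta\rangle.$$

Since $\chi_\pm(\lambda_i)\ge0$, this proves (A.6). Fix such $m$ and $v_\pm$, and denote their eigenvalues by $\lambda_\pm$.

**Step 3: the matrices.** We use the modes $k_0+1,\dots,k_0+m$ and set

$$J=\operatorname{diag}(k_0+1,\dots,k_0+m),\qquad H=\tfrac1{24}J^2-\mathsf T_f,\qquad K=iJ\mathsf T_\kappa-\mathsf T_\zeta,$$

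$$S_\pm=J^{-1}\big(\tfrac1{24}J^2-\lambda_\pm\big)^{-1}.$$

For large $k_0$, the matrix $H$ is positive definite and $S_\pm$ are selectors. The entries $H_{k,k+1}$ are nonzero by (A.4). Moreover, $S_\pm Hv_\pm=J^{-1}v_\pm$. It follows that $S_\pm Lv_\pm=iv_\pm$ and

$$\operatorname{Re}(v_\pm^*HS_\pm Kv_\pm)=\operatorname{Re}(v_\pm^*J^{-1}Kv_\pm)=-\operatorname{Re}(v_\pm^*J^{-1}\mathsf T_\zeta v_\pm).$$

Since $k_0J^{-1}$ tends to the identity, (A.6) gives (4.7) for large $k_0$. Fix such a $k_0$, also larger than $(d+\nu+3)\deg b$. Let $\theta$ be given by Lemma 4.6.

**Step 4: restriction to the test set.** For $\rho>0$ and $z\in\mathcal D$, put

$$u_z=b+2\rho\operatorname{Re}\sum_{k=1}^mz_ke^{i(k_0+k)x},\qquad[w]=\rho^{-1}(\hat w_{k_0+k})_{k=1}^m.$$

By the choice of $k_0$, the functions $\mu_{\lim}(b)$ and $Y(b)$ have no components in the selected modes. The conjugate modes also make no contribution to the selected components of (A.5). Therefore, uniformly on $\mathcal D$,

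$$[\mu_{\lim}(u_z)]\to Hz,\qquad[\partial_x\mu_{\lim}(u_z)]\to Lz,\qquad[Y(u_z)]\to Kz\qquad(\rho\to0).\tag{A.8}$$

Let $\mu_\varepsilon=\delta V_\varepsilon/\delta u$, and define

$$\tilde h(z)=\rho^{-2}\big(V_\varepsilon(u_z)-V_\varepsilon(b)\big),\qquad g^0(z)=[\mathcal G_\varepsilon^0(u_z)],\qquad\eta=\frac{\sigma\varepsilon^p}{192}.$$

Then $\tilde h(0)=0$, and the differential of $\tilde h$ at $z$ is $w\mapsto2\operatorname{Re}([\mu_\varepsilon(u_z)]^*w)$. Each component of $g^0$ is a purely imaginary multiple of the same component of $[\mu_\varepsilon(u_z)]$. Hence $d\tilde h[Sg^0]=0$ exactly, for every selector $S$.

For fixed $\rho$ and $\varepsilon\to0$, Section 3.3 and (4.4) give the uniform limits

$$[\mu_\varepsilon(u_z)]\to[\mu_{\lim}(u_z)],\qquad[\mathcal G_\varepsilon^1(u_z)]\to[\partial_x\mu_{\lim}(u_z)],\qquad\frac{[\mathcal G_\varepsilon^1(u_z)]-g^0(z)}\eta\to[Y(u_z)].$$

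Using (A.8), choose first $\rho$ and then $\varepsilon_0$ small. We can arrange that $\mathcal B=\{u_z:z\in\mathcal D\}\subset\mathcal N$ and that, for $\varepsilon\le\varepsilon_0$, we have $|\eta|\le1$ and

$$\|\tilde h-h\|_{C^1}\le\theta,\qquad\big\|[\mathcal G^1_\varepsilon(u_z)]-Lz\big\|_\infty\le\frac\theta2,\qquad\Big\|\frac{[\mathcal G_\varepsilon^1(u_z)]-g^0(z)}\eta-Kz\Big\|_\infty\le\frac\theta2.$$

Set $c=|\sigma|\rho\theta/384$. None of these choices involves the competing model.

Suppose that a spectral Onsager field $\mathcal G$, with free energy $V$, violates (4.6). Put

$$g(z)=[\mathcal G(u_z)],\qquad g^1=(g-g^0)/\eta,\qquad U(z)=V(u_z).$$

Bessel's inequality gives $|g(z)-[\mathcal G^1_\varepsilon(u_z)]|\le c\varepsilon^p/\rho=|\eta|\theta/2$. Thus (4.8) holds. For any selector $S$, formula (3.5) gives

$$dU[Sg]=-2\sum_{k=1}^mS_{kk}\,\operatorname{Re}\ell_{k_0+k}(u_z)\,|\hat\mu_{k_0+k}(u_z)|^2\le0.$$

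Where $dU=0$, all the selected coefficients of $\mu$ vanish, and so does $g$. Hence $U$ satisfies (4.9), contradicting Lemma 4.6. ∎
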